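# Architectural Limits for the Optimization of Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A physics-informed neural network (PINN) must fit a PDE residual and a boundary condition together, and it usually learns the two at very different speeds. We determine how far architecture can remove this imbalance, for second-order elliptic Dirichlet problems in dimension $d\ge2$ and in the Neural Tangent Kernel (NTK) regime. Suppose a network solves the constant-data problems on one domain in $T_0$ gradient steps, and fits data of frequency $M$ on a boundary passing through that domain in $T_M$ steps. We prove that $T_0T_M\ge cM^3$, for every activation, width and depth and every adaptive choice of loss weights. Randomly initialized networks therefore need order $M^{3/2}$ steps. We construct a Gaussian network that attains this exponent. We then show that equilibrating small clusters of Gaussian neurons against the loss removes the barrier and makes the number of steps independent of $M$.

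## 1 Introduction

PINNs solve a boundary value problem by minimizing a residual loss plus a boundary loss (Raissi et al., 2019). They are hard to train, especially on oscillatory problems. Wang et al. (2022) traced much of the difficulty to a mismatch between the boundary block $K_{uu}$ and the residual block $K_{rr}$ of the NTK.

The usual remedy is to reweight the two losses. Saratchandran, Chng and Lucey (2024) proposed changing the architecture instead, using Gaussian activations to improve $K_{uu}$ and row-equilibrated weights to improve conditioning. They left open a scaling law for the residual block that would explain why the blocks converge at different rates. Their proposal raises a broader question: can any architecture learn both terms quickly at all frequencies?

We show that the answer depends on whether the parametrization knows where the boundary is. Our contributions are:

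1. **A lower bound for all architectures.** We prove a trade-off of order $M^3$ between the two training times, and a two-sided law for the sizes of the NTK blocks. Networks with a Gaussian-initialized first layer need order $M^{3/2}$ steps, with or without weight equilibration.
2. **Sharpness.** A Gaussian network that is independent of the domain trains in $M^{3/2+\epsilon}$ steps.
3. **An equilibration that removes the barrier.** A network of $M^{d+\epsilon}$ Gaussian neurons, equilibrated in clusters of size $M^{\epsilon}$, reaches any fixed tolerance in $O(1)$ steps on the ordinary unweighted loss.

## 2 Related Work

**Optimization:** De Ryck et al. (2024) and Rathore et al. (2024) relate slow training to the conditioning of the differential operator. The former prove that diagonally rescaled Fourier features have a bounded condition number for the one-dimensional Poisson problem. Proposition 3.3 shows that no such rescaling gives frequency-independent training on a smooth convex domain when $d\ge2$.

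Eigenvalue and condition number bounds are known for particular shallow networks (Jin and Wu, 2026; Ming and Yu, 2026; Bi and Deng, 2026). He et al. (2026) observe experimentally that weakening a network's spectral bias can slow the learning of smooth solutions. We know of no earlier lower bound on the boundary–residual imbalance that covers all architectures and loss weights.

It is well known that an $L^2$ boundary penalty does not match the $H^{3/2}$ trace space (Müller and Zeinhofer, 2021), and several authors change the norms in the loss for this reason (Kim and Song, 2025; Hofmann and Hecht, 2026). We keep the standard loss. The mismatch alone does not force slow training, as Theorem 4.2 shows.

**Activations and Architecture:** Saratchandran et al. (2024) state a lower bound on $\lambda_{\min}(K_{uu})$ that is quartic in the width. We do not use it. It cannot hold for one hidden layer with fixed variances, where the diagonal of the NTK grows linearly.

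Our equilibration is an additive Schwarz preconditioner in the sense of Bramble et al. (1990) and Xu (1992). Van Beek et al. (2025) orthogonalize local random features and bound the condition number when neighbouring blocks are weakly coupled. Dolean (2026) analyses multilevel gated networks in one dimension. Our new ingredient is a stable local splitting for the $L^2$ boundary penalty on general smooth domains.

## 3 Boundary against Residual: Insights through the NTK

### 3.1 Basics on PINNs

Let $d\ge2$. A *domain* is a bounded connected open set $\Omega\subset\mathbb R^d$ with $C^\infty$ boundary $\Gamma$. Each domain carries an operator $\mathcal N=-\operatorname{div}(S\nabla\,\cdot)$, where $S$ is smooth, symmetric and positive definite on $\overline\Omega$. We seek $u$ with $\mathcal Nu=f$ in $\Omega$ and $u=g$ on $\Gamma$. Writing $\mathcal Au=(\mathcal Nu,u|_\Gamma)$ and $y=(f,g)$, the PINN loss is
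$$\mathcal L(u)=\|\mathcal Au-y\|^2=\|\mathcal Nu-f\|_{L^2(\Omega)}^2+\|u-g\|_{L^2(\Gamma)}^2 .$$

In the NTK regime (Jacot et al., 2018) a network is replaced by its linearization. After subtracting the initial output, this is $u=J\theta$, where $\theta$ is the parameter displacement and the *tangent map* $J$ has columns $\partial_{\theta_i}u$. We allow any continuous linear map $J$ from a Hilbert space to $H^2_{\rm loc}(\mathbb R^d)$. Fixed preconditioners and layerwise learning rates can be absorbed into $J$. Set
$$(J_r,J_b)=\mathcal AJ,\qquad K_{rr}=J_rJ_r^*,\qquad K_{uu}=J_bJ_b^*,\qquad \Lambda_r=\|K_{rr}\|,\qquad \Lambda_b=\|K_{uu}\|.$$

Gradient descent with loss weights starts from $\theta_0=0$ and iterates
$$\theta_{t+1}=\theta_t-a_tJ_r^*(J_r\theta_t-f)-b_tJ_b^*(J_b\theta_t-g),\qquad u_t=J\theta_t. \tag{1}$$
The weights $a_t,b_t\ge0$ include the learning rate. They may be chosen by any rule, even one that knows the solution. A run is *stable* if $\|a_tJ_r^*J_r+b_tJ_b^*J_b\|\le1$ for all $t$. Any fixed threshold below $2$ changes only the constants.

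Our test family $\mathcal D_M$ consists of the plane-wave data
$$(\cos(\xi\cdot x+\varphi),0)\quad\text{and}\quad(0,\cos(\xi\cdot x+\varphi)),\qquad |\xi|\le M,\ \varphi\in\mathbb R .$$
The *training time* $T_\delta(\Omega,M)$ is the least $T$ such that, for each problem in $\mathcal D_M$, some stable run reaches $\mathcal L\le\delta$ within $T$ steps. It is infinite if there is no such $T$.

### 3.2 Motivation

The following heuristic explains the exponent. Take $\mathcal N=-\Delta$ and a translation-invariant NTK with spectral density $\hat k$. Then $K_{rr}$ acts at frequency $\xi$ by $|\xi|^4\hat k(\xi)$. On a flat boundary, $K_{uu}$ acts at tangential frequency $\xi'$ by $\int\hat k(\xi',\xi_d)\,d\xi_d$. Making the first quantity constant forces the second to decay like $|\xi'|^{-3}$.

This cannot hold for all networks, because features built from the solution operator of $\Omega$ would train on $\Omega$ in one step. However, no features can be adapted in this way to two overlapping domains at once.

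### 3.3 Main results

**Theorem 3.1.** *Let $\Omega,\Omega'$ be domains such that $\Gamma'=\partial\Omega'$ meets $\Omega$. There are $c,C,\delta>0$, depending only on the domains and $\mathcal N$, such that for every tangent map $J$ and every $M\ge1$,*
$$T_\delta(\Omega,0)\;T_\delta(\Omega',M)\ \ge\ cM^3 . \tag{2}$$
*If both times are finite and $\Lambda_b'$ is the norm of the boundary block on $\Gamma'$, then*
$$\frac{cM^3}{T_\delta(\Omega',M)}\ \le\ \frac{\Lambda_r+\Lambda_b}{\Lambda_b'}\ \le\ C\,T_\delta(\Omega,0). \tag{3}$$

When $\Lambda_b$ and $\Lambda_b'$ are comparable, (3) says that a network can learn oscillatory boundary data quickly only if $K_{rr}$ dominates $K_{uu}$. It also says that this dominance slows the smoothest problems, however the losses are weighted.

For random networks, the conclusion holds on a single given domain.

**Corollary 3.2.** *Let $\Omega$ be a domain that is not invariant under all rotations about the origin, and let $\epsilon>0$. There are $c,\delta>0$ such that, whenever the NTK of a random $J$ has a rotation-invariant law,*
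$$\mathbb P\big(T_\delta(\Omega,M)\ge cM^{3/2}\big)\ge1-\epsilon\qquad\text{for each }M\ge1 .$$
*The hypothesis holds for every network that sees $x$ only through $W_1x$, where $W_1$ has i.i.d. centred Gaussian entries independent of the other parameters.*

The activation, width, depth and initial variances may all be tuned to $M$. With such a first layer, the corollary covers both the Gaussian and the equilibrated PINNs of Saratchandran et al.

Two further common remedies also fail.

**Proposition 3.3.** *Let $\mathcal N=-\Delta$. Then (2) holds with $\Omega'=\Omega$, and with constants depending only on $\Omega$, in each of the following cases.*

*(a) $\Omega$ is convex, and $J$ is the tangent map of a fully connected network with one hidden layer and a $C^3$ activation, composed with any block-diagonal preconditioner having one block per neuron. The parameters and the preconditioner may depend on $\Omega$ and $M$.*

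*(b) $J\theta(x)=\langle\theta,\Phi(x)\rangle$, where $\Phi$ is $C^2$ and $\langle\Phi(x),\Phi(x')\rangle$ depends only on $x-x'$. Here each step may be a unit gradient step on*
$$\tfrac12\int|\mathcal Nu-f|^2d\mu_t+\tfrac12\int|u-g|^2d\nu_t$$
*for arbitrary finite positive measures $\mu_t$ on $\Omega$ and $\nu_t$ on $\Gamma$, provided the Hessian has norm at most $1$.*

Part (b) includes finite collocation sets, minibatches, adaptive sampling and pointwise adaptive weights. Theorem 3.1 also extends beyond the iteration (1).

**Proposition 3.4.** *In the setting of Theorem 3.1, let each run use constant weights that are stable at initialization, and define the training times by these runs.*

*(a) For polynomial acceleration methods whose residual polynomials are bounded by $1$ on $[0,1]$, such as Chebyshev acceleration, (2) holds with right side $cM^{3/2}$.*

*(b) Train the nonlinear network itself by gradient descent, with $\theta\mapsto u(\cdot\,;\theta)\in H^2_{\rm loc}$ of class $C^1$ and zero initial output. Suppose each step lowers the weighted loss by at least a quarter of the squared gradient norm. Suppose also that $\Lambda_r,\Lambda_b,\Lambda_b'$ stay at most $D$ times their initial values along the polygonal training paths. Then (2) holds with right side $cM^3/D^2$.*

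## 4 Preconditioned Gaussian Architectures

Both constructions use radial Gaussian neurons, each of which is a product of $d$ Gaussian-activated ones. Only the output weights are trained, so (1) is the exact training dynamics.

### 4.1 An optimal domain-independent network

For $\beta\ge2$ put
$$\gamma_{\tau,x'}(x)=(2\pi\tau)^{-d/2}e^{-|x-x'|^2/(2\tau)},\qquad \rho(\tau)=\frac{\beta}{\beta-1}\big(e^{-\tau}-e^{-\beta\tau}\big).$$
Draw $(\tau_i,x_i)_{i\le n}$ independently and uniformly from $V_R=[1/R,R]\times\{|x'|\le R\}$, and set
$$J\theta=\sum_{i=1}^n\theta_i\Big(\frac{|V_R|\,\rho(\tau_i)}{n}\Big)^{1/2}\gamma_{\tau_i,x_i}.$$

**Theorem 4.1.** *Given $\epsilon,q>0$ there is $m_*$, and given also $\Omega$ and $\mathcal N$ there are $\eta,M_0>0$, with the following property. Let $M\ge M_0$, $2\le\beta\le M^{3/2}$, $R\ge M^{m_*}$ and $n\ge R^{4d+8}$. With probability at least $1-1/R$, the weights $a_t=\eta/\beta$, $b_t=\eta$ are stable and*
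$$\mathcal L(u_T)\le M^{-q}\qquad\text{for all problems in }\mathcal D_M\text{ and all }T\ge M^{3+\epsilon}/\beta .$$

This network has a rotation-invariant law. Taking $\beta=M^{3/2}$ therefore shows that the exponent in Corollary 3.2 is sharp.

More generally, take $\beta=M^\alpha$ with $0<\alpha\le3/2$, and apply the theorem at the frequencies $\beta^{2/3}$ and $M$. The two times in (2) are then at most $M^{\alpha+2\epsilon}$ and $M^{3-\alpha+2\epsilon}$ for large $M$. So the trade-off is attained along this whole range.

### 4.2 Block-equilibrated PINNs

Rescale so that $\overline\Omega\subset(-\frac12,\frac12)^d$. Fix an integer $L\ge1$, put $\sigma=M^{1/(L+2)}$, and for $0\le l\le L$ define
$$H_l=\sigma^{-l},\qquad s_l=\sigma^{-l-3},\qquad h_l=\sigma^{-l-4}.$$
Level $0$ has the single cube $(-1,1)^d$. Level $l\ge1$ has the cubes $Q=x_Q+(-H_l,H_l)^d$ with $x_Q\in H_l\mathbb Z^d\cap[-2,2]^d$. We write $kQ$ for the concentric dilation of $Q$.

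The *cluster* of a level-$l$ cube $Q$ is
$$\Phi_Q\alpha=\sum_{x'\in h_l\mathbb Z^d\cap4Q}\alpha_{x'}\,e^{-|x-x'|^2/s_l^2}.$$
Each cluster has $O(\sigma^{4d})$ neurons, and there are $O(M^d\sigma^{2d})$ in all. None of this depends on the shape of $\Omega$.

Let $G_Q=(\mathcal A\Phi_Q)^*\mathcal A\Phi_Q$ be the cluster's diagonal block of the Gauss–Newton matrix. The equilibrated network is
$$J\theta=\sum_Q\Phi_Q\,(G_Q+\mu I)^{-1/2}\theta_Q .$$
For clusters of one neuron and $\mu=0$, this is row equilibration of the transposed Jacobian. Unlike equilibration of the weights, it depends on the position of $\Gamma$.

A family of smooth functions, or of pairs of them, has *order $m$* if $\|y\|_{H^k}\le C_kM^{m+k}$ for all integers $k\ge0$, uniformly over the family. The family $\mathcal D_M$ has order $0$.

**Theorem 4.2.** *Fix $m\ge0$ and $q>0$, and let $\mu=M^{-2m-5d-q}$. For large $M$, the weights $a_t=b_t=\eta:=1/(2\cdot10^d(L+1))$ are stable. For data $y$ of order $m$ and all $T\ge1$,*
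$$\mathcal L(u_T)\le\frac{C\|y\|^2}{T}+O(M^{-q}),$$
*where $C$ depends only on $\Omega$, $\mathcal N$ and $L$. In particular, for each $\delta>0$, $T_\delta(\Omega,M)$ stays bounded as $M\to\infty$.*

**Corollary 4.3.** *Fix $\epsilon,q>0$. For large $M$, a bounded number of such networks, each trained on the residual left by the previous ones, reach $\mathcal L\le M^{-q}$ on every problem in $\mathcal D_M$. They use at most $M^\epsilon$ steps, at most $M^{d+\epsilon}$ neurons, and clusters of size at most $M^\epsilon$.*

## 5 Conclusion and Limitations

For the standard PINN loss, the best training exponent of a domain-independent architecture is exactly $3/2$. Local equilibration against the loss lowers it to $0$. This supports combining Gaussian neurons with equilibration, provided the equilibration acts on the Jacobian.

The lower bounds are worst-case over $\mathcal D_M$. They do not cover Adam, quasi-Newton methods, hard boundary constraints, modified loss norms, or training that enlarges the NTK by a large power of $M$. The upper bounds assume exact integrals and smooth geometry. The width in Theorem 4.1 is a large polynomial, and the constants in Theorem 4.2 grow with $L$. We report no experiments.

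## A Appendix

### A.1 Notation and standard estimates

Unmarked norms of functions are $L^2$ norms. Constants $c,C$ may change from line to line, and never depend on $J$, $M$, $\beta$, $R$ or $T$. A quantity is *negligible* if it is $O(M^{-k})$ for every $k$. The conormal derivative is $\partial_\nu=n\cdot S\nabla$.

We use trace theorems, Stein's extension operator, Weyl's law and the following facts.

**(E1)** (Lions and Magenes, 1972.) For smooth data, $\mathcal Au=(f,g)$ has a unique smooth solution, and for $k\ge0$,
$$\|u\|_{H^{k+2}}\le C_k(\|f\|_{H^k}+\|g\|_{H^{k+3/2}}),\qquad \|u\|_{H^1}\le C(\|f\|+\|g\|_{H^{1/2}}).$$

**(E2)** For $u\in H^2(\Omega)$ and $B\Subset\Omega$, we have $\|u\|_{L^2(\Omega)}+\|u\|_{H^2(B)}\le C\|\mathcal Au\|$. The first bound is Green's formula tested against the solution of $\mathcal Av=(u,0)$. The second then follows from interior regularity.

**(E3)** (Krasovskiĭ, 1967.) The Poisson kernel $\Pi(x,x')$ of $\mathcal N$ satisfies $|\nabla_x^i\nabla_{x'}^j\Pi|\le C_{ij}|x-x'|^{1-d-i-j}$ on $\Omega\times\Gamma$.

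**(E4)** (Agmon et al., 1959.) On $\Omega^+=\mathbb R^d\setminus\overline\Omega$, every $u\in H^2(\Omega^+)$ satisfies
$$\|u\|_{H^{k+4}}\le C_k\big(\|\Delta^2u\|_{H^k}+\|u\|_{H^2}+\|u\|_{H^{k+7/2}(\Gamma)}+\|\partial_nu\|_{H^{k+5/2}(\Gamma)}\big)$$
whenever the right side is finite.

**(E5)** (Nečas, 2012.) On $\Omega$, $\|v\|\le C(\|\nabla v\|_{H^{-1}}+\|v\|_{H^{-1}})$.

### A.2 The lower bounds

#### A.2.1 Proof of Theorem 3.1

Two lemmas are needed. The first limits how far a stable run can move, and is a form of the regret calculation of Cesa-Bianchi et al. (1996). The second gives the cost of an oscillatory trace.

**Lemma A.1.** *If $\|F\|\le1$ and $\theta'=\theta-F^*(F\theta-z)$, then $\|\theta'\|^2\le\|\theta\|^2+\|z\|^2$. Consequently, every stable run satisfies*
$$\|\theta_T\|^2\le T\big(\|f\|^2/\Lambda_r+\|g\|^2/\Lambda_b\big).$$

**Lemma A.2.** *Let $B$ be an open ball centred on $\Gamma'$. There are $c,\delta>0$, and for each $M\ge1$ a problem $(0,g_M)\in\mathcal D_M$, such that $\|u-g_M\|^2_{L^2(\Gamma')}\le\delta$ implies $\|u\|^2_{H^2(B\cap\Omega')}\ge cM^3$.*

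*Proof of Theorem 3.1.* Write $T_0=T_\delta(\Omega,0)$ and $T_M=T_\delta(\Omega',M)$. For small $\delta$ both are at least $1$. We may assume both are finite, and then $\Lambda_r,\Lambda_b,\Lambda_b'>0$. Fix a ball $B\Subset\Omega$ centred on $\Gamma'$.

Consider the problems $(1,0)$ and $(0,1)$ on $\Omega$. By the maximum principle, each has a solution $u^*>0$ in $\Omega$. Suppose a run reaches $\mathcal L(J\theta)\le\delta$. By (E2) and the trace theorem, $\|J\theta-u^*\|_{L^2(\Gamma'\cap B)}\le C\sqrt\delta$. For small $\delta$ this gives
$$c\le\|J\theta\|^2_{L^2(\Gamma')}\le\Lambda_b'\|\theta\|^2 .$$
Lemma A.1 bounds $\|\theta\|^2$ by $CT_0/\Lambda_r$ for the first problem and by $CT_0/\Lambda_b$ for the second. Hence $\Lambda_r+\Lambda_b\le CT_0\Lambda_b'$.

Now let $\theta$ end a successful run for $(0,g_M)$ on $\Omega'$. By Lemma A.2, then (E2) on $\Omega$, then Lemma A.1 on $\Omega'$,
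$$cM^3\le\|J\theta\|_{H^2(B)}^2\le C(\Lambda_r+\Lambda_b)\|\theta\|^2\le C(\Lambda_r+\Lambda_b)\,T_M/\Lambda_b' .$$
This proves (3), which implies (2). ∎

#### A.2.2 Proofs of the lemmas

*Proof of Lemma A.1.* With $e=F\theta-z$,
$$\|\theta'\|^2=\|\theta\|^2-2\langle e+z,e\rangle+\|F^*e\|^2\le\|\theta\|^2-\|e\|^2-2\langle z,e\rangle\le\|\theta\|^2+\|z\|^2 .$$
Apply this with $F=(\sqrt{a_t}J_r,\sqrt{b_t}J_b)$ and $z=(\sqrt{a_t}f,\sqrt{b_t}g)$. Stability gives $a_t\Lambda_r\le1$ and $b_t\Lambda_b\le1$. ∎

*Proof of Lemma A.2.* Choose orthonormal coordinates $(x',x_d)$ at the centre of $B$ in which $\Gamma'$ is locally a graph $x_d=\Upsilon(x')$. Let $g_M=\cos(Mx_1)$. For a smooth bump $\chi\ge0$ of small support, put
$$\ell(u)=\int\chi(x')\cos(Mx_1)\,u(x',\Upsilon(x'))\,dx' .$$
Then $\ell(g_M)\ge c$ uniformly in $M$, and $|\ell(u)|\le C\|u\|_{L^2(\Gamma')}$. For small $\delta$, the hypothesis therefore gives $\ell(u)\ge c/2$.

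On the other hand, $\|\chi\cos(Mx_1)\|_{H^{-3/2}(\mathbb R^{d-1})}\le CM^{-3/2}$. The trace theorem then gives $|\ell(u)|\le CM^{-3/2}\|u\|_{H^2(B\cap\Omega')}$. ∎

#### A.2.3 Proof of Corollary 3.2

The use of invariance to prove lower bounds follows Ng (2004) and Abbe and Boix-Adserà (2022).

The stabilizer of $\Omega$ is a proper closed subgroup of the connected group $SO(d)$, so the orbit of $\Omega$ is infinite. By compactness, so is its orbit under any neighbourhood of the identity. We can thus choose $k\ge1/\epsilon$ distinct rotated copies $\Omega_1,\dots,\Omega_k$ with a common point. Each carries the rotated operator.

If $\partial\Omega_i$ misses $\Omega_j$, connectedness gives $\Omega_j\subset\Omega_i$. So Theorem 3.1 applies to each pair in at least one order. Since $T_\delta(\cdot,0)\le T_\delta(\cdot,M)$, there are $c,\delta>0$ with
$$T_\delta(\Omega_i,M)\,T_\delta(\Omega_j,M)\ge c^2M^3\qquad(i\ne j).$$
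The $k$ events $\{T_\delta(\Omega_i,M)<cM^{3/2}\}$ are therefore disjoint. Training depends on $J$ only through its NTK, so each has the same probability as the corresponding event for $\Omega$. That probability is at most $1/k$.

Finally, rotating the input by $O$ amounts to replacing $W_1$ by $W_1O$. This is an isometry of parameter space that preserves the initial law. ∎

#### A.2.4 Proof of Proposition 3.3

Write $T_0,T_M\ge1$ for the two times on $\Omega$, and assume both are finite. We use Lemma A.2 with $\Omega'=\Omega$.

**(a)** Every linear combination of one neuron's parameter derivatives has the form
$$\varphi(x)=h_0(w\cdot x)+(v\cdot x)\,h_1(w\cdot x),\qquad v,w\text{ orthonormal}.$$
So every column $\varphi_i$ of $J$ has this form. Such a function satisfies $\partial_v^2\varphi=0$ and $\Delta\varphi=\partial_w^2\varphi$, and $\partial_j$ acts on it as $w_j\partial_w+v_j\partial_v$. Hence each third partial derivative of $\varphi_i$ equals $p_i\cdot\nabla\Delta\varphi_i$ for a constant vector with $|p_i|\le4$.

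Each third derivative of $J\theta$ is therefore $\sum_j\partial_j\Delta J\theta^{(j)}$, where $\theta^{(j)}_i=p_{ij}\theta_i$. Its $H^{-1}(\Omega)$ norm is at most $C\Lambda_r^{1/2}\|\theta\|$. Apply (E5) to the second derivatives, absorb the $H^1$ norm by interpolation, and use (E2). This gives
$$\|J\theta\|^2_{H^2(\Omega)}\le C(\Lambda_r+\Lambda_b)\|\theta\|^2.$$
Lemmas A.1 and A.2 now yield $M^3\le CT_M(1+\Lambda_r/\Lambda_b)$.

Fix a nonzero $\psi\ge0$ in $C_c^\infty(\Omega)$. By convexity, each line of direction $v$ that meets $\operatorname{supp}\psi$ crosses $\Gamma$ transversally at two points. Since $\varphi$ is affine on that line, it is the linear interpolant of its two boundary values. Integrating over these lines gives $\int_\Omega\psi\varphi=\int_\Gamma\psi_v\varphi$, where $\psi_v$ is smooth and bounded in $H^d(\Gamma)$ uniformly in $v$. By Weyl's law,
$$\sum_i\langle\varphi_i,\psi\rangle^2\le C\sum_i\|\varphi_i\|^2_{H^{-d}(\Gamma)}=C\operatorname{tr}\big((1-\Delta_\Gamma)^{-d}K_{uu}\big)\le C\Lambda_b .$$
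For a successful run on $(1,0)$, positivity of the solution, (E2) and Lemma A.1 give
$$c\le\langle J\theta,\psi\rangle^2\le C\Lambda_bT_0/\Lambda_r.$$
Thus $\Lambda_r/\Lambda_b\le CT_0$, and $M^3\le CT_0T_M$.

**(b)** Let $U\supset\overline\Omega$ be an open ball. Let $A_0$ and $A_2$ be the squared norms of $J$ and $\Delta J$ as maps into $L^2(U)$.

Translating $\nu_t$ does not change the Gram operator of the kernel. Stability therefore gives $\int|J\theta(x+h)|^2d\nu_t(x)\le\|\theta\|^2$ for every $h$. Integrating over $|h|\le\operatorname{diam}U$ yields $\nu_t(\Gamma)A_0\le C$. In the same way, $\mu_t(\Omega)A_2\le C$. The first part of Lemma A.1 then gives
$$\|\theta_T\|^2\le CT\big(\|f\|_\infty^2/A_2+\|g\|_\infty^2/A_0\big).$$

For the problem $(1,0)$, (E2) gives $c\le\|J\theta\|^2_{L^2(\Omega)}\le CT_0A_0/A_2$. For $(0,g_M)$, Lemma A.2 and interior regularity in $U$ give $M^3\le CT_M(A_0+A_2)/A_0$. Together these give $M^3\le CT_0T_M$. ∎

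#### A.2.5 Proof of Proposition 3.4

Let $F$ and $z$ be as in the proof of Lemma A.1.

**(a)** The iterate is $\theta_T=\pi(F^*F)F^*z$, where the residual polynomial $1-s\pi(s)$ has degree at most $T$. On $[0,1]$ we have $|s\pi(s)|\le2$, and Markov's polynomial inequality gives $|\pi(s)|\le2T^2$. Hence $\|\theta_T\|^2\le4T^2\|z\|^2$. The proof of Theorem 3.1 applies with $T^2$ in place of $T$.

**(b)** The initial weighted loss is $\|z\|^2/2$, so the squared step lengths sum to at most $2\|z\|^2$. The squared path length is thus at most $2T\|z\|^2$. Integrating the tangent map along the path, both estimates in the proof of Theorem 3.1 hold with an extra factor $2D$. ∎

### A.3 The domain-independent network

#### A.3.1 Proof of Theorem 4.1

The strategy is to verify a source condition of arbitrarily high order, in the sense of Engl et al. (1996). Put
$$\mathcal A_\beta u=(\beta^{-1/2}\mathcal Nu,\,u|_\Gamma),\qquad P=(1-\Delta)(1-\Delta/\beta),\qquad \mathbf K=\mathcal A_\beta P^{-1}\mathcal A_\beta^* .$$
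Here $P$ acts on $\mathbb R^d$, and $\mathcal A_\beta^*$ takes values in $H^{-2}(\mathbb R^d)$. We have
$$\|u\|_P^2:=\langle Pu,u\rangle\asymp\|u\|_{H^1}^2+\beta^{-1}\|u\|_{H^2}^2,$$
so the trace theorem gives $\|\mathbf K\|\le C$. The weighted NTK of the finite network is $\mathbf K_n=(\mathcal A_\beta J)(\mathcal A_\beta J)^*$.

**Lemma A.3.** *There is an absolute constant $m_0$ such that every $z$ of order $m$ equals $\mathbf Kz'$ for some $z'$ of order $m+m_0$.*

**Lemma A.4.** *Let $\kappa=M^{3+\epsilon/2}/\beta$. If $z$ has order $m$ for some $m$, then $\|z\|\le\max(1,C\kappa\|\mathbf Kz\|)$.*

**Lemma A.5.** *For large $R$, with probability at least $1-1/R$, we have $\|\mathbf K_n\|\le\|\mathbf K\|+1$ and $\|(\mathbf K-\mathbf K_n)z\|\le C\beta R^{-1/8}\|z\|_{H^1}$ for all $z$.*

*Proof of Theorem 4.1.* Work on the event of Lemma A.5. Choose $\eta$, independent of $\beta$, with $\eta(\|\mathbf K\|+1)\le1$. This ensures stability.

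The weighted data $z^0=(\beta^{-1/2}f,g)$ have order $0$. Lemma A.3 provides $z^j$ of order $jm_0$ with $\mathbf Kz^j=z^{j-1}$, and Lemma A.4 gives $\|z^p\|\le C_p\kappa^p$. By telescoping,
$$z^0=\mathbf K_n^pz^p+\sum_{j=1}^p\mathbf K_n^{j-1}(\mathbf K-\mathbf K_n)z^j .$$
The weighted residual is $e_T=(I-\eta\mathbf K_n)^Tz^0$. On $[0,1/\eta]$ we have $s^p(1-\eta s)^T\le(p/(\eta T))^p$. For $T\ge M^{3+\epsilon}/\beta$ we obtain
$$\|e_T\|\le C_p\big(M^{-p\epsilon/2}+R^{-1/8}M^{pm_0+3}\big).$$
Finally, $\mathcal L(u_T)\le\beta\|e_T\|^2$. Choose first $p$ and then $m_*$ large in terms of $\epsilon$ and $q$. ∎

#### A.3.2 Proofs of the lemmas

*Proof of Lemma A.3.* Solve $\mathcal A_\beta u=z$ in $\Omega$. By (E1) and $\beta\le M^2$, the solution has order $m+2$.

Extend $u$ to $\mathbb R^d$ with least $\|\cdot\|_P$ norm. Comparison with Stein's extension gives $\|u\|_{H^2(\mathbb R^d)}\le C\sqrt\beta\|u\|_{H^2(\Omega)}$. In $\Omega^+$ we have $Pu=0$, that is, $\Delta^2u=(\beta+1)\Delta u-\beta u$. The traces of $u$ and $\partial_nu$ agree across $\Gamma$, so (E4) gives
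$$\|u\|_{H^{k+4}(\Omega^+)}\le C_k\big(M^2\|u\|_{H^{k+2}(\Omega^+)}+\|u\|_{H^{k+4}(\Omega)}\big).$$
By induction, $u$ has order $m+5$ on $\Omega^+$.

Integrate by parts on each side of $\Gamma$. Express $\partial_nv$ through $\partial_\nu v$ and tangential derivatives, and integrate the latter by parts along $\Gamma$. For $v\in H^2(\mathbb R^d)$ this yields
$$\langle Pu,v\rangle=\int_\Omega\psi v+\int_\Gamma(\psi_0v+\psi_1\partial_\nu v).$$
Here $\psi,\psi_0,\psi_1$ are linear in derivatives of $u$ of order at most four, taken from either side. Their coefficients are smooth and bounded uniformly in $\beta$.

Solve $\mathcal Aw=(\psi,-\psi_1)$. Green's formula gives
$$\langle Pu,v\rangle=\int_\Omega w\,\mathcal Nv+\int_\Gamma(\psi_0-\partial_\nu w)v .$$
Thus $z'=(\sqrt\beta\,w,\ \psi_0-\partial_\nu w)$ satisfies $\mathcal A_\beta^*z'=Pu$, and so $\mathbf Kz'=\mathcal A_\beta u=z$. Each operation raised the order by an absolute constant. ∎

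*Proof of Lemma A.4.* Let $z_b$ be the boundary component of $z$. Let $v$ be the Stein extension of the solution of $\mathcal A_\beta v=z$. By (E1) and $\|z_b\|^2_{H^{1/2}}\le C\|z_b\|\|z_b\|_{H^{3/2}}$,
$$\|v\|_P^2\le C\big(\beta\|z\|^2+\beta^{-1}\|z_b\|_{H^{3/2}}^2\big).$$
Put $N=M^{1+\epsilon/6}$. For $k$ large in terms of $m$ and $\epsilon$,
$$\|z_b\|_{H^{3/2}}\le C\big(N^{3/2}\|z_b\|+N^{3/2-k}\|z_b\|_{H^k}\big)\le C\big(N^{3/2}\|z\|+1\big).$$
Suppose $\|z\|\ge1$. Since $\beta\le N^3/\beta=\kappa$, we get $\|v\|_P^2\le C\kappa\|z\|^2$. By Cauchy–Schwarz,
$$\|z\|^4=\langle\mathcal A_\beta^*z,v\rangle^2\le\langle\mathbf Kz,z\rangle\|v\|_P^2\le C\kappa\|\mathbf Kz\|\,\|z\|^3 .$$
Dividing by $\|z\|^3$ proves the lemma. ∎

*Proof of Lemma A.5.* Partial fractions give $P^{-1}=\int_0^\infty\rho(\tau)e^{\tau\Delta}d\tau$. Also $e^{\tau\Delta}=\int\gamma_{\tau,x'}\otimes\gamma_{\tau,x'}\,dx'$. Hence, weakly,
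$$\mathbf K=\iint\rho(\tau)\,\mathcal A_\beta\gamma_{\tau,x'}\otimes\mathcal A_\beta\gamma_{\tau,x'}\,dx'd\tau .$$
The mean $\mathbb E\mathbf K_n$ is the same integral over $V_R$, so $0\preceq\mathbb E\mathbf K_n\preceq\mathbf K$. We bound three errors.

*Narrow Gaussians.* Since $\rho(\tau)\le\beta\tau e^{-\tau}$,
$$\int_0^{1/R}\rho(\tau)e^{-\tau|\xi|^2}d\tau\le C\beta R^{-1/8}(1+|\xi|^2)^{-15/8}.$$
This multiplier maps $H^{-7/4}$ to $H^2$. Extension by zero maps $H^1(\Omega)$ into $H^{1/4}(\mathbb R^d)$, which with the trace theorem gives $\|\mathcal A_\beta^*z\|_{H^{-7/4}}\le C\|z\|_{H^1}$. The range $\tau<1/R$ therefore contributes at most $C\beta R^{-1/8}\|z\|_{H^1}$.

*Wide or distant Gaussians.* On the rest of the complement of $V_R$, either $\tau>R$, or $1/R\le\tau\le R<|x'|$. Using $\rho\le2e^{-\tau}$ and Gaussian decay, the integral of $\rho\|\gamma_{\tau,x'}\|^2_{H^2(\Omega)}$ over this set is at most $Ce^{-cR}$.

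*Sampling.* The operator $\mathbf K_n$ averages $n$ i.i.d. rank-one operators of norm at most $CR^{d+1}R^{d/2+2}\le CR^{2d+2}$. Hence $\mathbb E\|\mathbf K_n-\mathbb E\mathbf K_n\|_{\rm HS}^2\le CR^{-4}$. By Chebyshev's inequality, $\|\mathbf K_n-\mathbb E\mathbf K_n\|\le1/R$ except with probability $CR^{-2}\le1/R$. ∎

### A.4 Equilibrated preconditioning

#### A.4.1 Proofs of Theorem 4.2 and Corollary 4.3

Put $N_l=\sigma^{l+2}$, so that $N_L=M$. Call $v\in C^\infty(\overline\Omega)$ *adapted* to a level-$l$ cube $Q$ if it vanishes outside $2Q$ and $\|v\|_{H^k(\Omega)}\le C_kM^mN_l^k$ for all $k$.

**Lemma A.6.** *For data $y$ of order $m$ there are functions $v_Q$, adapted to $Q$, such that $\|\sum_Q\mathcal Av_Q-y\|$ is negligible and $\sum_Q\|\mathcal Av_Q\|^2\le C\|y\|^2$ up to a negligible term. The constant $C$ depends only on $\Omega$ and $\mathcal N$.*

**Lemma A.7.** *If $v$ is adapted to $Q$ and $q'>0$, there is $\alpha$ with $|\alpha|\le C_{q'}M^{m+2d}$ and $\|\Phi_Q\alpha-v\|_{H^2(\Omega)}\le C_{q'}M^{-q'}$.*

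*Proof of Theorem 4.2.* The blocks $F_Q=\mathcal A\Phi_Q(G_Q+\mu I)^{-1/2}$ of $F=\mathcal AJ$ have norm at most $1$. A point outside $5Q$ is at distance at least $H_l=\sigma^3s_l$ from every centre in the cluster. So the part of $F_Q$ outside $5Q$ has norm at most $M^Ce^{-\sigma^6/2}$, which is negligible.

There are $O(M^d)$ cubes, and each point lies in at most $10^d(L+1)$ of the cubes $5Q$. Hence $\|F\|^2\le1/\eta$ for large $M$, which is stability.

Apply Lemma A.7, with $q'$ large, to each $v_Q$ of Lemma A.6. Put $\theta_Q^*=(G_Q+\mu I)^{1/2}\alpha_Q$. Then $\|F\theta^*-y\|^2=O(M^{-q})$, and
$$\|\theta^*\|^2=\sum_Q\big(\|\mathcal A\Phi_Q\alpha_Q\|^2+\mu|\alpha_Q|^2\big)\le C\|y\|^2+O(M^{-q}).$$
The residual after $T$ steps is $(I-\eta FF^*)^Ty$. Since $s(1-\eta s)^{2T}\le1/(2\eta T)$ on $[0,1/\eta]$, its norm is at most
$$(2\eta T)^{-1/2}\|\theta^*\|+\|F\theta^*-y\|.$$
Squaring gives the stated bound. ∎

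*Proof of Corollary 4.3.* Use $k=\lceil2(q+1)/\epsilon\rceil$ stages of $\lceil M^{\epsilon/2}\rceil$ steps each. Stage $j$ uses frequency $M_j$, where $M_1=M$ and $M_{j+1}=M_j^{1+1/(L+2)}$.

The Gaussians of stage $j$ have width at least $1/M_{j+1}$. Their trained coefficients are polynomially bounded, by the first part of Lemma A.1 and the choice of $\mu$. So the residual left by stage $j$ has finite order with respect to $M_{j+1}$, and Theorem 4.2 applies to it with $q+1$ in place of $q$.

Each stage thus multiplies the loss by at most $CM^{-\epsilon/2}$ and adds $O(M^{-q-1})$. The size bounds hold once $L$ is large in terms of $k$, $d$ and $\epsilon$. ∎

#### A.4.2 Proofs of the lemmas

*Proof of Lemma A.6.* At each level, take a smooth partition of unity $\{\chi_Q\}$ on $\overline\Omega$ with $\operatorname{supp}\chi_Q\subset Q$. Take also cutoffs $\zeta_Q$ equal to $1$ on $\frac32Q$ and supported in $2Q$. The $k$-th derivatives of both are $O(H_l^{-k})$. At level $0$, both equal $1$ on $\Omega$. Define the frequency bands
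$$I_0=[0,\sigma^2),\qquad I_l=[\sigma^{l+1},\sigma^{l+2})\ \ (0<l<L),\qquad I_L=[\sigma^{L+1},\infty).$$

*The source.* Give $\mathcal N$ zero Dirichlet conditions. Let $f_l$ be the spectral projection of $f$ onto $\{\sqrt{\mathcal N}\in I_l\}$, and let $w_l=\mathcal N^{-1}f_l$. For $l<L$, iterating (E1) gives $\|w_l\|_{H^k}\le C_kM^mN_l^k$. The same bound holds for $w_L=\mathcal N^{-1}f-\sum_{l<L}w_l$, because $f$ has order $m$.

For $l\ge1$, the lower end of the band gives $\|w_l\|\le H_l^2\|f_l\|$ and $\|\nabla w_l\|\le CH_l\|f_l\|$. Sum over the cubes of level $l$, using the product rule and bounded overlap. For every $l$ we get
$$\sum_Q\mathcal A(\chi_Qw_l)=(f_l,0),\qquad\sum_Q\|\mathcal A(\chi_Qw_l)\|^2\le C\|f_l\|^2 . \tag{4}$$

*The boundary data.* Cutting off the solution with boundary data $g$ would create a large residual. We cut off the data instead, and use their oscillation to localize the solution.

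Let $g_l$ be the spectral projection of $g$ onto $\{\sqrt{-\Delta_\Gamma}\in I_l\}$, so that $\|g_l\|_{H^k}\le C_kM^mN_l^k$. For $Q$ of level $l$, solve $\mathcal Au_Q=(0,\chi_Qg_l)$. By (E1), (E2) and interpolation, $\|u_Q\|_{H^k}\le C_kM^mN_l^k$.

Let $l\ge1$. For every $j$ we can write $g_l=\Delta_\Gamma^jg'$ with $\|g'\|\le\sigma^{-2j(l+1)}\|g\|$. For $x\in\Omega\setminus\frac32Q$ and $i\le2$, (E3) gives
$$|\nabla^iu_Q(x)|=\Big|\int_\Gamma g'\,\Delta_\Gamma^j\big(\chi_Q\nabla_x^i\Pi(x,\cdot)\big)\Big|\le C_jH_l^{-d-1-2j}\|g'\|\le C_jM^{m+d+1}\sigma^{-2j}.$$
As $j$ is arbitrary, $\|(1-\zeta_Q)u_Q\|_{H^2(\Omega)}$ is negligible. At level $0$ it is zero. So at every level,
$$\mathcal A(\zeta_Qu_Q)=(0,\chi_Qg_l)+\text{a negligible term}. \tag{5}$$

Now set $v_Q=\chi_Qw_l+\zeta_Qu_Q$. It is adapted to $Q$ because $H_l^{-1}\le N_l$. The lemma follows from (4), (5), bounded overlap and orthogonality of the bands, since there are only $O(M^d)$ cubes. ∎

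*Proof of Lemma A.7.* This is Gaussian quasi-interpolation in the style of Maz'ya and Schmidt (2007). Write $s=s_l$, $h=h_l$ and $N=N_l$, so that $sN=h/s=1/\sigma$.

Extend $v$ by Stein's operator, and multiply by a cutoff equal to $1$ on $2Q$ and supported in $3Q$. This changes neither $v|_\Omega$ nor the form of its Sobolev bounds. Put
$$\gamma(x)=(\pi s^2)^{-d/2}e^{-|x|^2/s^2},\qquad w=\sum_{j<p}\frac{(-s^2\Delta/4)^j}{j!}\,v .$$
Then $w$ is supported in $3Q$, and Sobolev embedding gives $\|\nabla^kw\|_\infty\le CM^mN^{k+d}$.

With $\omega=s^2|\xi|^2/4$, the map $v\mapsto v-\gamma*w$ has Fourier multiplier $1-e^{-\omega}\sum_{j<p}\omega^j/j!$, which lies in $[0,\omega^p]$. Hence
$$\|v-\gamma*w\|_{H^2}\le Cs^{2p}\|v\|_{H^{2p+2}}\le C_pM^{m+2}\sigma^{-2p}.$$

Take $\alpha_{x'}=h^d(\pi s^2)^{-d/2}w(x')$, so that $\Phi_Q\alpha$ is the lattice sum for $\gamma*w$. For $\psi\in C_c^\infty(\mathbb R^d)$ and $k>d$, Poisson summation gives
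$$\Big|h^d\sum_{x'\in h\mathbb Z^d}\psi(x')-\int\psi\Big|\le C_kh^k\|\nabla^k\psi\|_{L^1}.$$
Apply this to $\psi(x')=\nabla^i\gamma(x-x')w(x')$ with $i\le2$. We obtain
$$\|\Phi_Q\alpha-\gamma*w\|_{C^2}\le C_{k,p}M^{m+d}s^{-2}\sigma^{-k}.$$
Since $s^{-1}\le M^2$, both errors are $O(M^{-q'})$ for large $p$ and $k$. Finally,
$$|\alpha|\le C\sigma^{2d}\sigma^{-d}\|w\|_\infty\le CM^{m+2d}.$$
This completes the proof. ∎
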